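# The Minimax Regret of Bayesian Networks and the Optimality of Quotient NML

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized maximum likelihood (NML) criterion penalizes a Bayesian network by its minimax regret. We determine this regret for every graph, all alphabet sizes and every sample size, up to an absolute constant per parameter. The penalty of the quotient NML (qNML) criterion obeys the same formula. It is always within a universal constant factor of the regret, and its relative error vanishes unless some probability table is comparable in size to the sample. We also prove that this order of accuracy is the best possible. At every sample size $N\ge2$, approximating the regret within a small constant per parameter is NP-hard, even for binary variables with at most two parents. Under the gap exponential time hypothesis, efficiently decodable universal codes must suffer a loss of the same order.

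## 1 INTRODUCTION

Bayesian network structures are commonly learned by maximizing a penalized likelihood. The minimum description length principle singles out one penalty, the minimax regret of the network, and the resulting criterion is NML (Shtarkov, 1987; Rissanen, 1996; Grünwald and Roos, 2019). The regret is the logarithm of a sum over all data matrices, so substitutes are used in practice. Two of them are the factorized NML (fNML) of Silander et al. (2008) and the qNML of Silander et al. (2018).

The case for these substitutes rests on two beliefs: that they are close to NML, and that NML itself is intractable. Silander et al. (2018) show that qNML equals NML when all connected components of the graph are complete, and that the two agree to first order when the graph is fixed and the sample grows. They leave open whether qNML approximates NML in general. To our knowledge, the intractability has not been proved either.

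We prove both statements, with matching bounds. The error of qNML is at most a constant per parameter, with no restriction on the number of variables, their degrees, their alphabets or the sample size. Unless P = NP, no polynomial-time method improves this guarantee by more than a constant factor.

Section 2 reviews the criteria and earlier work. Section 3 determines the regret, and Section 4 gives the hardness results. The longer calculations are in the appendices.

## 2 BAYESIAN NETWORKS

Let $X_1,\dots,X_n$ be categorical variables, where $X_i$ has $r_i\ge2$ values. Logarithms are natural. All constants in $O$, $\Omega$ and $\Theta$ are absolute unless we say otherwise.

### 2.1 Likelihood

A directed acyclic graph $G$ gives node $i$ a parent set $G_i$. We number the nodes so that parents precede their children. For a set $S$ of nodes let $q(S)=\prod_{v\in S}r_v$. The table of node $i$ has $q_i=q(G_i)$ rows $\theta_{ij}$, $m_i=q_ir_i$ cells and $d_i=q_i(r_i-1)$ free parameters. Put $d=\sum_id_i$, and let $\omega_{ij}$ be the probability under $\theta$ that the parents of $i$ take configuration $j$.

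In an $N\times n$ data matrix $D$, let $N_{ijk}$ count the rows in which $G_i$ has configuration $j$ and $X_i=k$, and let $N_{ij}=\sum_kN_{ijk}$. The $N_{ij}$ entries of column $i$ with parent configuration $j$ form a *block*. The maximized likelihood is

$$\hat P(D)=\prod_i\hat P(D_i\mid D_{G_i}),\qquad \hat P(D_i\mid D_{G_i})=\prod_{j,k}\Big(\frac{N_{ijk}}{N_{ij}}\Big)^{N_{ijk}}.$$

### 2.2 NML and Its Substitutes

The minimax regret and the NML distribution are

$$R=R(G,N)=\log\sum_D\hat P(D),\qquad P_{NML}(D;G)=e^{-R}\hat P(D).$$

For a single variable with $k$ values, write $C(N,k)$ for the sum and $\mathrm{reg}(N,k)$ for its logarithm, with $C(0,k)=1$. The fNML criterion replaces $R$ by $\sum_{i,j}\mathrm{reg}(N_{ij},r_i)$, which again gives a probability distribution on data matrices. The qNML criterion replaces $R$ by

$$Q=\sum_iQ_i,\qquad Q_i=\mathrm{reg}(N,m_i)-\mathrm{reg}(N,q_i).$$

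### 2.3 Solved and Unsolved Problems

The regret of one variable is known for all ratios of $N$ to $k$ (Orlitsky and Santhanam, 2004; Szpankowski and Weinberger, 2012). We use two exact identities, due to Mononen and Myllymäki (2008b) and to Kontkanen and Myllymäki (2007), respectively. For $N,k\ge1$,

$$C(N,k)=\sum_{l=1}^N\binom{N-1}{l-1}\frac{k(k+1)\cdots(k+l-1)}{N^l},\tag{1}$$

$$C(N,k+2)=C(N,k+1)+\frac Nk\,C(N,k).\tag{2}$$

Exact algorithms extend to forests with bounded alphabets (Mononen and Myllymäki, 2008a). For a general fixed graph there is the expansion of Rissanen (1996),

$$R=\frac d2\log\frac N{2\pi}+\log J(G)+o(1),\qquad J(G)=\int\prod_{i,j}\Big(\omega_{ij}^{(r_i-1)/2}\prod_k\theta_{ijk}^{-1/2}\Big)d\theta,\tag{3}$$

where $J(G)$ is the Fisher information integral. (Appendix A checks that the boundary of the parameter space does not affect it.) The expansion gives no bound at a given $N$, and the integral is itself unknown. Zou and Roos (2017) estimated $\log J(G)$ by simulation and found it negative and large enough to dominate at moderate sample sizes.

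The hardness results of Chickering (1996) and Koivisto (2006) concern the search for a good graph or parent set. They do not address the cost of scoring one given graph.

## 3 ACCURACY OF THE QUOTIENT NML SCORE

We give each node a main term $\Lambda_i$ and an error scale $b_i$, according to the size of its table.

| Regime | $\Lambda_i$ | $b_i$ |
|---|---|---|
| $m_i\le N$ | $\frac{d_i}{2}\log\frac{N}{m_i}$ | $m_i$ |
| $q_i\le N<m_i$ | $N\log\frac{m_i}{q_i+N}$ | $N$ |
| $N<q_i$ | $N\log\frac{m_i}{q_i+N}$ | $N\sqrt{N/q_i}$ |

Nodes in the first regime are called *small*. Let $B=\sum_ib_i$. Since $b_i\le\min(m_i,N)$, we have $B\le2d$.

**Theorem 1.** *For every graph, all alphabet sizes and every $N\ge1$,*

$$R=\sum_i\Lambda_i+O(B)\qquad\text{and}\qquad Q=\sum_i\Lambda_i+O(B).$$

*Moreover, there is an absolute constant $c$ such that, with $\rho=\min_i|\log(N/m_i)|$,*

$$|R-Q|\le\frac{c}{1+\rho}\,\min(R,Q).\tag{4}$$

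In particular, $R/Q$ always lies between $1/(1+c)$ and $1+c$. It tends to one, uniformly over all networks, as $\rho\to\infty$.

The proof consists of four lemmas. The main work is the lower bound on $R$.

### 3.1 qNML Follows the Formula

Let $U_i$ be the largest value of $\sum_j\mathrm{reg}(N_{ij},r_i)$ over all counts $N_{i1},\dots,N_{iq_i}$ with sum $N$.

**Lemma 1.** *For every node,*

$$Q_i=\Lambda_i+O(b_i),\qquad U_i\le\Lambda_i+O(b_i),\qquad b_i\big(1+|\log(N/m_i)|\big)=O(Q_i).$$

*Proof.* This is a calculation with the regret of one variable. It is given in Appendix A. ∎

### 3.2 The Regret Has Two Simple Bounds

Our lower bounds start from a standard consequence of Jensen's inequality: for any distribution $\mu$ on data matrices,

$$R\ge\mathbb E_{D\sim\mu}\log\frac{\hat P(D)}{\mu(D)}.\tag{5}$$

**Lemma 2.** $B/16\le R\le\sum_iU_i$.

*Proof.* For fixed parent columns, the sum of $\hat P(D_i\mid D_{G_i})$ over $D_i$ is $\prod_jC(N_{ij},r_i)\le e^{U_i}$. Summing out the columns from last to first gives the upper bound.

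For the lower bound, take $\mu$ uniform in (5). A block of length $s\ge1$ over $r$ symbols contributes $r\,\mathbb E[Y\log(Y/\nu)]$, where $Y$ is binomial with mean $\nu=s/r$ and variance $V\ge\nu/2$. The third central moment of $Y$ is at most $V$. By Taylor's theorem and Cauchy–Schwarz,

$$\mathbb E\Big[Y\log\frac Y\nu\Big]\ge\mathbb E\frac{(Y-\nu)^2}{2(Y+\nu)}\ge\frac{V^2}{2\,\mathbb E[(Y-\nu)^2(Y+\nu)]}\ge\frac{\nu}{4(1+2\nu)}.$$

Thus each entry of the block contributes at least $1/(4+8s/r)$. The block that contains a given entry of column $i$ has expected length at most $1+N/q_i$. By convexity, column $i$ contributes at least $N/(8+8N/m_i)\ge\min(m_i,N)/16$. ∎

### 3.3 All Tables Contribute at Once

A node contributes its full share of the regret when the data are spread evenly over its parent configurations. Uniform tables at the parents would ensure this, but then the parents would lose their own shares. If their tables vary freely, the imbalance accumulates over the parents, and the loss per parameter grows with the in-degree.

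We therefore let $\mu$ be a Bayes mixture, as is usual in lower bounds for universal coding (Clarke and Barron, 1990), and let each table vary by an amount that depends on the needs of its children.

Let $S_i$ be the longest initial segment of $G_i$ with $q(S_i)\le b_i$, or the empty set if there is none. Note that $S_i=G_i$ whenever $q_i\le N$. For $v\in S_i$, let $p(v,i)$ be the number of elements of $S_i$ that come after $v$. For small $v$ define $\delta_v>0$ by

$$\delta_v^{-2}=8\Big(1+\frac1{m_v}\sum_{i:\,v\in S_i}b_i\,2^{-p(v,i)/2}\Big),\tag{6}$$

and put $\delta_v=0$ for the other nodes. Draw all rows $\theta_{vj}$ independently, each uniformly from the probability vectors with $|r_v\theta_{vjk}-1|\le\delta_v$ for all $k$.

For a set $S$ of nodes, put

$$\kappa(S)=q(S)\;\mathbb E\sum_xP_\theta(X_S=x)^2,\qquad\kappa(\emptyset)=1.$$

Thus $\kappa(S)/q(S)$ is the probability that two data rows, drawn with the same random $\theta$, agree on $S$.

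**Lemma 3.** *This prior has the following properties.*

*(a)* $\sum_{v\text{ small}}m_v\log\delta_v^{-2}=O(B)$.

*(b) If $q_i\le N$, then $\kappa(G_i)\le2$ and $\frac1{q_i}\sum_j\mathbb E\log(q_i\omega_{ij})\ge-O(1)$.*

*(c) If $q_i>N$, then $N^2\kappa(G_i)/q_i\le3b_i$.*

*Proof.* Apply $\log(1+x)\le x$ to (6). Since $\sum_{p\ge0}2^{-p/2}<4$, the sum in (a) is at most $(\log8+4)B$.

Next let $v$ be the last element of a set $S$, and let $S'=S\setminus\{v\}$. Condition on the coordinates before $v$ in two data rows. These coordinates are independent of the table of $v$. If the rows differ on $G_v$, they use independent table rows with uniform means, so they agree at $v$ with probability $1/r_v$. Otherwise they agree with probability $\mathbb E\sum_k\theta_{vjk}^2\le(1+\delta_v^2)/r_v$. Agreement on $S'\cup G_v$ implies agreement on each of $S'$ and $G_v$, so

$$\kappa(S)\le\kappa(S')+\delta_v^2\min\Big\{\kappa(S'),\ \frac{q(S)}{m_v}\,\kappa(G_v)\Big\}.\tag{7}$$

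Let $S_i^p$ be $S_i$ without its last $p$ elements, so that $S_i^p=\emptyset$ for $p\ge|S_i|$. We claim that

$$\kappa(S_i^p)\le1+2^{-p/2}\qquad\text{for all }p\ge0.\tag{8}$$

We use induction on $i$. Suppose $S_i^p$ is nonempty, with last element $v$. Then $q(S_i^p)\le2^{-p}b_i$. If $v$ is small, then $\kappa(G_v)=\kappa(S_v)\le2$ by induction, and $\delta_v^2\le m_v2^{p/2}/(8b_i)$ by (6). Hence (7) gives

$$\kappa(S_i^p)-\kappa(S_i^{p+1})\le2^{-p/2}/4.$$

This also holds if $v$ is not small, since then $\delta_v=0$. Summing the increments proves (8).

For (b), we have $G_i=S_i$, so $\kappa(G_i)\le2$. Pick a configuration $x$ of $G_i$ uniformly and independently of $\theta$, and put

$$Y_p=q(S_i^p)\,P_\theta\big(X_{S_i^p}=x_{S_i^p}\big).$$

Then $\mathbb EY_p=1$ and $\mathbb EY_p^2=\kappa(S_i^p)$. Every entry in the table of a node $v$ is at least $1/(2r_v)$, and the last element of $S_i^p$ comes after all of $S_i^{p+1}$. Therefore $Y_p\ge Y_{p+1}/2$. By (8) and Chebyshev's inequality,

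$$\Pr(Y_0<2^{-p-1})\le\Pr(Y_p<1/2)\le4\cdot2^{-p/2}.$$

These bounds are summable in $p$, so $\mathbb E\log Y_0\ge-O(1)$. This proves (b).

For (c), $S_i$ is a proper segment of $G_i$. Adding the next parent gives a set with more than $b_i$ configurations, and with $\kappa\le9/4$ by (7) and (8). Each further parent $v$ multiplies $\kappa$ by at most $9/8\le r_v^{1/3}$. Hence $\kappa(G_i)\le3(q_i/b_i)^{1/3}$, and (c) follows from $b_i=N^{3/2}q_i^{-1/2}$. ∎

**Lemma 4.** $R\ge\sum_i\Lambda_i-O(B)$.

*Proof.* Use (5) with the mixture $\mu$ of the prior above. The table rows are independent, so $\mu(D)$ is a product of one mixture for each block. We bound the contribution of each node and drop its index.

*Small nodes.* In the coordinates $\theta_1,\dots,\theta_{r-1}$, the support of a table row has volume $(2\delta/r)^{r-1}$ times the probability that a sum of $r-1$ independent uniform variables on $[-1,1]$ lies in $[-1,1]$. The sum is symmetric and unimodal, so this probability is at least $1/(r-1)$. The volume is therefore at least $(\delta/r)^{r-1}$.

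Let $x$ be a block of length $s\ge1$ with empirical distribution $\hat\theta$. The Kullback–Leibler divergence dominates the squared Hellinger distance, so

$$\frac{P_\theta(x)}{\hat P(x)}\le\exp\Big(-s\sum_{k<r}\big(\theta_k^{1/2}-\hat\theta_k^{1/2}\big)^2\Big).$$

The integral of each factor over $0\le\theta_k\le2/r$ is at most $\sqrt{8\pi/(rs)}$. Using $s\ge(s+1)/2$, we get

$$\log\frac{\hat P(x)}{\mu(x)}\ge\frac{r-1}2\log\frac{(s+1)\delta^2}{16\pi r}.$$

This also holds for $s=0$, when the right side is negative.

Given $\theta$, the length $N_j$ of block $j$ is binomial with parameters $N$ and $\omega_j$. Hence $\mathbb E[(N_j+1)^{-1}\mid\theta]\le1/(N\omega_j)$, and by Jensen's inequality $\mathbb E[\log(N_j+1)\mid\theta]\ge\log(N\omega_j)$. The node thus contributes at least

$$\frac{q(r-1)}2\Big[\log\frac Nm+\log\frac{\delta^2}{16\pi}+\frac1q\sum_j\mathbb E\log(q\omega_j)\Big].$$

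By Lemma 3(b), this is at least $\Lambda-m\log\delta^{-2}-O(b)$. By Lemma 3(a), the middle terms add up to $O(B)$ over all small nodes.

*Other nodes.* Here $\mu$ gives the column conditional probability $r^{-N}$. An entry in a block of length $s$ has maximum likelihood probability at least $1/s$. The block that contains a given entry has expected length at most $1+N\kappa/q$, where $\kappa=\kappa(G_i)$. So the node contributes at least

$$N\log r-N\log(1+N\kappa/q).$$

If $q\le N$, this is at least $N\log\frac m{q+2N}\ge\Lambda-b$ by Lemma 3(b). If $q>N$, it is at least $N\log r-3b\ge\Lambda-3b$ by Lemma 3(c). ∎

Lemmas 1, 2 and 4 give the two formulas of Theorem 1. Lemma 2 then gives $Q\le R+O(B)=O(R)$, and Lemma 1 gives $B=O(Q/(1+\rho))$. Together these imply (4), and Theorem 1 is proved.

### 3.4 qNML Selects a Nearly Optimal Network

Write $L(G)=-\log P_{NML}(D;G)$ for the NML code length.

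**Corollary 1.** *Let $\hat G$ maximize the qNML score over any family of graphs, for any data. Then*

$$L(\hat G)\le\Big(1+\frac c{1+\rho}\Big)^2\min_GL(G),$$

*where $\rho$ is the least value of $|\log(N/m_i)|$ in the family.*

*Proof.* The code length and the negated qNML score add $R$ and $Q$, respectively, to the nonnegative quantity $-\log\hat P(D)$. Apply (4) once to $\hat G$ and once to the minimizer of $L$. ∎

The BIC penalty has no guarantee like (4). By Theorem 1, it is too large by a factor of order $\log N$ when $B$ is dominated by tables with about $N$ cells.

**Corollary 2.**

*(a) The worst-case regret of the fNML distribution is $R+O(B)$.*

*(b)* $\log J(G)=-\frac12\sum_id_i\log m_i+O(d)$.

*(c) If all nodes are small, the minimax expected redundancy $\min_{P'}\max_\theta\mathrm{KL}(P_\theta^N\|P')$ is $\sum_i\Lambda_i+O(d)$.*

*Proof.* The worst-case regret of fNML lies between $R$ and $\sum_iU_i$, which gives (a). For (b), let $N\to\infty$ and use (3). The quantity in (c) is at most $R$ and at least $\mathbb E\log(P_\theta(D)/\mu(D))$ under our prior. Bounding the divergence by the $\chi^2$ distance in each block gives $\mathbb E\log(\hat P(D)/P_\theta(D))\le d$, so (c) follows from the proof of Lemma 4. ∎

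Part (b) accounts for the large negative values seen by Zou and Roos (2017). They conjectured that out-degrees are a key factor. Once the table sizes are fixed, any such effect is confined to the $O(d)$ term.

## 4 HARDNESS OF THE NML SCORE

Call a network *simple* if its variables are binary and every node has at most two parents. For simple networks, Theorem 1 gives $|R-Q|=O(n)$ uniformly in $N$.

### 4.1 No Efficient Criterion Is Much More Accurate

**Theorem 2.** *There is an absolute constant $\varepsilon>0$ such that, for every fixed $N\ge2$, it is NP-hard to approximate $R(G,N)$ within $\varepsilon n$ on simple networks. The same holds for any polynomial-time computable sample size $N(n)\to\infty$, and for $\log J(G)$. Computing $e^{R(G,2)}$ exactly is #P-hard.*

Let $H$ be an undirected graph with $h$ vertices, edge set $F$ and independence number $\alpha(H)$. Write $F(A)$ for the set of edges inside a vertex set $A$. Deleting one endpoint of each such edge shows that $|A|-|F(A)|\le\alpha(H)$. We reduce from the following problem.

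**Gap independent set** (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). There are absolute constants $\Delta\ge3$ and $\eta>0$ such that, given $H$ of maximum degree at most $\Delta$ and a number $\alpha_0\ge\eta h$, it is NP-hard to distinguish $\alpha(H)\ge\alpha_0$ from $\alpha(H)\le\alpha_0-\eta h$.

The difficulty is to obtain a gap that does not shrink as $N$ grows. For an integer $M$, build a simple network $G_H$ from

- a root $Z$, with $Mh$ leaves whose only parent is $Z$;
- for each vertex $v$, a child $X_v$ of $Z$, with $M$ leaves whose only parent is $X_v$;
- for each edge $uv$, one leaf with parents $X_u$ and $X_v$.

It has $n\le(2M+\Delta+2)h$ nodes. Put

$$\sigma=M^{-1/2},\qquad\lambda=\log(1/\sigma),\qquad T=(\pi N/4)^{2Mh}(\sigma N)^hN^{2|F|+1/2}.$$

The one-parent leaves force the columns of $Z$ and $X_v$ to be nearly balanced. Among balanced columns, the near copies of $Z$ gain a factor $\lambda$ in the NML sum, because of a logarithmic singularity at the boundary of the parameter space. An edge leaf loses a factor $\lambda$ when both its parents are near copies. The sum is therefore governed by large independent sets.

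**Lemma 5.** *For every large enough $M$ there is an $N_0$ such that the following holds for $N\ge N_0$ and $h\ge\lambda$. Each data matrix $D$ for $G_H$ determines, in polynomial time, a vertex set $A$, with value $\mathrm{val}(D)=|A|-|F(A)|$, such that for all $j\ge0$*

$$\sum_{D:\,\mathrm{val}(D)\le j}\hat P(D)\le T\lambda^j\,O(\log\lambda)^h,\qquad\sum_D\hat P(D)\ge T\lambda^{\alpha(H)}e^{-O(h)}.$$

*The implied constants do not depend on $M$, $N$ or $H$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* Taking $j=\alpha(H)$ in Lemma 5 gives

$$R(G_H,N)=\log T+\alpha(H)\log\lambda+O(h\log\log\lambda).\tag{9}$$

Fix $M$ so large that the last term is at most $\frac14\eta h\log\lambda$ in absolute value. An estimate of $R$ within $\frac18\eta h\log\lambda$ then decides the gap problem. This tolerance is a fixed positive multiple of $n$, the same for all $N\ge N_0$, and the network does not depend on $N$. This proves the claims for fixed $N\ge N_0$ and for growing $N$.

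The exponent of $N$ in $T$ is $d/2$. Subtracting $\frac d2\log N$ from (9) and letting $N\to\infty$ proves the claim for $\log J$.

Appendix C treats each of the finitely many sample sizes $2\le N<N_0$, as well as exact computation. We take $\varepsilon$ to be the least of the resulting constants. ∎

For decomposable penalties $\sum_i\phi(i,G_i)$, no complexity assumption is needed when $N$ is large. Let $H$ be a disjoint union of copies of $K_4$, or of $K_{3,3}$, on the same number of vertices. The two networks have the same in-degrees, so a decomposable penalty has the same average over their relabelings. By (9) with $M$ large, their regrets differ by $\Omega(n)$. The penalty therefore errs by $\Omega(n)$ on some simple network.

### 4.2 No Efficient Code Is Much Better Than fNML

A code could be nearly minimax without ever computing $R$. We rule this out under the randomized gap exponential time hypothesis, Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It states that, for some constant gap, distinguishing satisfiable 3-CNF formulas from those in which a constant fraction of the clauses must fail takes randomized time exponential in the number of clauses. The standard reduction to gap independent set has linear size. So under Gap-ETH, for some $\gamma>0$, that problem has no randomized $O(e^{\gamma h})$-time algorithm.

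A prefix code with lengths $\ell(D)$, measured in nats, has worst-case regret $\max_D[\ell(D)+\log\hat P(D)]$. We call a family of such codes, one for each simple network, *efficient* if a polynomial-time algorithm recovers $D$ from $G$ and any bit stream that begins with the codeword of $D$.

**Theorem 3.** *For every fixed $N$, some efficient family has worst-case regret $R+O(n)$. Under Gap-ETH, there are constants $\varepsilon'>0$ and $N_0$ such that, for every fixed $N\ge N_0$, no efficient family has worst-case regret at most $R+\varepsilon'n$.*

*Proof.* For the first claim, encode each column by a Shannon code for its conditional fNML distribution. This costs at most one extra bit per column, so Corollary 2(a) applies.

For the second claim, take $M$ large and run the decoder for $G_H$ on random bits, stopping it at its time bound. It outputs each $D$ with probability at least $e^{-\ell(D)}\ge e^{-\varepsilon'n}P_{NML}(D;G_H)$. If $\alpha(H)\ge\alpha_0$, Lemma 5 gives

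$$P_{NML}\big(\mathrm{val}(D)\le\alpha_0-\eta h\big)\le\lambda^{-\eta h}\,O(\log\lambda)^h\le\tfrac12.$$

So $O(e^{\varepsilon'n})$ runs find a matrix of value above $\alpha_0-\eta h$ with probability at least $2/3$. If $\alpha(H)\le\alpha_0-\eta h$, no such matrix exists. Since $n=O(h)$ for our fixed $M$, a small enough $\varepsilon'$ contradicts Gap-ETH. ∎

## 5 CONCLUSION

Up to a constant per parameter, the minimax regret of a Bayesian network depends only on the shapes of its tables, and qNML computes this part correctly. The remainder depends on how the tables are connected, and it is NP-hard to approximate at every sample size above one. In this worst-case sense, qNML is an optimal efficient approximation of the NML criterion. Under Gap-ETH, fNML is likewise an optimal efficient code.

We have not optimized the constants. Our bounds also concern whole networks, so they do not imply that qNML and NML rank two similar graphs in the same order.

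## Appendix A: Multinomial estimates

### A.1 Preliminaries

By (1), $C(s,k)$ increases with $k$. Keeping only the last term of (1), or bounding every factor in the numerators by $k+s$, gives

$$(k/s)^s\le C(s,k)\le(2+k/s)^s\qquad(s\ge1).\tag{10}$$

We also need a uniform form of the known asymptotics:

$$\mathrm{reg}(s,k)=\frac{k-1}2\log\Big(1+\frac sk\Big)+O(k)\qquad(s\ge0,\ k\ge1).\tag{11}$$

For $s<k$, both the regret and the main term are $O(k)$, by (10). For $s\ge k$, write

$$C(s,k)=\frac{s!\,e^s}{s^s}\sum_{s_1+\dots+s_k=s}\ \prod_j\frac{s_j^{s_j}e^{-s_j}}{s_j!}.$$

By Stirling's formula, the prefactor is $\Theta(\sqrt s)$, and the $j$th factor is within a constant factor of the coefficient of $z^{s_j}$ in $(1-z)^{-1/2}$. Hence

$$C(s,k)=e^{O(k)}\frac{\sqrt s\;\Gamma(s+k/2)}{s!\;\Gamma(k/2)}=e^{O(k)}(s/k)^{(k-1)/2},$$

which proves (11).

### A.2 Proof of Lemma 1

We drop the index of the node. Suppose first that $m\le N$. By (11),

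$$Q=\frac{m-1}2\log\frac Nm-\frac{q-1}2\log\frac Nq+O(m)=\Lambda-\frac{q-1}2\log r+O(m)=\Lambda+O(m).$$

By (11) and concavity, $U\le\frac{q(r-1)}2\log(1+N/m)+O(m)=\Lambda+O(m)$.

Now suppose $m>N$, so that $N^2/\max(q,N)\le b$. By (10) and $C\ge1$,

$$\Lambda-b\le N\log\frac m{q+2N}\le Q\le N\log\frac{m+2N}{\max(q,N)}\le\Lambda+3b.$$

If $q>N$, then $U\le N\log r\le\Lambda+b$. If $q\le N$, then (10) and Jensen's inequality give $U\le N\log(2+m/N)\le\Lambda+b\log6$. This proves the first two claims.

For the third claim, (2) gives $C(N,k+2)\ge(1+N/m)\,C(N,k)$ for $k\le m$. If $m-q\ge2$, it follows that

$$Q\ge\Big\lfloor\frac{m-q}2\Big\rfloor\log\Big(1+\frac Nm\Big)\ge\frac m6\log\Big(1+\frac Nm\Big)\ge\frac{\min(m,N)}9.$$

Otherwise $q=1$ and $m=2$, and the same bound follows from $Q\ge\log2$. Thus $b\le9Q$, and so $\Lambda\le O(Q)$.

If $m\le N$, then $b\log(N/m)\le4\Lambda$. If $q\le N<m$, then $b\log(m/N)\le\Lambda+N$. If $q>N$, then

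$$b\log(m/N)=b\log r+b\log(q/N)\le N\log r+N\le\Lambda+2N.$$

In the last two cases $N\le9Q$, so all three bounds are $O(Q)$. ∎

### A.3 The expansion (3)

Let $K$ be the Dirichlet$(\frac12,\dots,\frac12)$ mixture for a block $x$ of length $s$ over $r$ symbols. By Stirling's formula, $\hat P(x)/K(x)$ is at most $(s+1)^{(r-1)/2}$ times a constant depending on $r$. When all $r$ counts tend to infinity, it is asymptotic to $(s/2\pi)^{(r-1)/2}\int\prod_k\theta_k^{-1/2}d\theta$.

Draw all table rows independently from these priors, and then draw $D$. The product of $\hat P/K$ over all blocks has expectation $e^R$. Almost surely $N_{ij}/N\to\omega_{ij}$ and all counts tend to infinity. Bounded convergence gives $(2\pi/N)^{d/2}e^R\to J(G)$.

## Appendix B: Hardness proof for large samples

### B.1 Summing out the leaves

Let $f(s)=C(s,2)$. By (3) for one binary variable, $f(s)\sim\sqrt{\pi s/2}$, and so $f(s)=\Theta(\sqrt{s+1})$. For binary columns $x,x'$, let $\Phi(x,x')$ be the product of $f$ over the four counts in their joint table. This is the factor obtained by summing out a leaf with these two parent columns.

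For a column $x$ with $t$ ones, put

$$y(x)=\frac{2t}N-1,\qquad g(x)=\Big(\frac{4f(t)f(N-t)}{\pi N}\Big)^M.$$

As $N\to\infty$ with $M$ fixed, $g(x)-(1-y(x)^2)^{M/2}\to0$ uniformly in $x$. We may therefore choose $N_0$ so that, for $N\ge N_0$, the number $\sigma N$ is large and

$$g(x)\le\frac4{1+My(x)^2},\qquad g(x)\ge\frac12\ \text{ if }|y(x)|\le\sigma.\tag{12}$$

Let $z$ and $x_v$ be the columns of $Z$ and $X_v$. Call $W_z(x)=\hat P(x\mid z)\,g(x)$ the *weight* of $x$. Then

$$e^R=\Big(\frac{\pi N}4\Big)^{2Mh}\sum_z\hat P(z)\,g(z)^h\sum_{(x_v)}\ \prod_vW_z(x_v)\prod_{uv\in F}\Phi(x_u,x_v).\tag{13}$$

Let $z$ have $s_0$ zeros and $s_1$ ones. Consider the columns $x$ that differ from $z$ at $a_0$ of the zeros and at $a_1$ of the ones. They have $t=s_1+a_0-a_1$ ones, and they all have the same weight. Their values $\hat P(x\mid z)$ sum to $w_{s_0}(a_0)\,w_{s_1}(a_1)$, where $w_0(0)=1$ and

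$$w_s(a)=\binom sa\frac{a^a(s-a)^{s-a}}{s^s}=\Theta\Big(\frac1{\sqrt{a+1}}+\frac1{\sqrt{s-a+1}}\Big).\tag{14}$$

### B.2 The upper bound in Lemma 5

For fixed $z$, the factor $g(x)$ is a function $\psi$ of $a_0-a_1$. By (12), $\|\psi\|_\infty\le4$, and both $\|\psi\|_1$ and $\|\psi\|_2^2$ are $O(\sigma N)$.

Split $w_s=w'+w''$, where $w'$ is the restriction of $w_s$ to $\min(a,s-a)\le\sigma N$. By (14), $\|w'\|_1=O(\sqrt{\sigma N})$ and $\|w''\|_2=O(\sqrt\lambda)$. For nonnegative sequences $u_0,u_1$, Young's inequality bounds $\sum u_0(a_0)u_1(a_1)\psi(a_0-a_1)$ by each of

$$\|u_0\|_1\|u_1\|_1\|\psi\|_\infty,\qquad\|u_0\|_1\|u_1\|_2\|\psi\|_2,\qquad\|u_0\|_2\|u_1\|_2\|\psi\|_1,$$

and the roles of $u_0$ and $u_1$ can be exchanged. Applying these bounds to the four pairs of pieces shows that, for every $z$,

$$\sum_xW_z(x)=O(\sigma N\lambda).\tag{15}$$

Suppose $|y(z)|\le1/\lambda$. Call $x$ a *copy* if its Hamming distance from $z$ or from the complement of $z$ is at most $3N/\lambda$. We claim that

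$$\sum_{x\text{ not a copy}}W_z(x)=O(\sigma N\log\lambda).\tag{16}$$

By (12), the columns with $|y(x)|>1/\lambda$ have total weight at most $4\sigma^2\lambda^2f(s_0)f(s_1)=O(\sigma N)$. The other columns satisfy

$$|a_0-a_1|=|t-s_1|\le N/\lambda,\qquad|(s_0-a_0)-(s_1-a_1)|=|s_0-t|\le N/\lambda.$$

If such a column is not a copy, then all of $a_0$, $a_1$, $s_0-a_0$ and $s_1-a_1$ exceed $N/\lambda$. On this range, $w_{s_0}$ and $w_{s_1}$ have squared 2-norm $O(\log\lambda)$. The third form of Young's inequality now gives (16).

Let $A$ be the set of vertices $v$ for which $x_v$ is a copy. We always have $\Phi=O(N^2)$. The joint table of two copies has two counts that are at most $6N/\lambda$, so for them $\Phi=O(N^2/\lambda)$. Also $\sum_z\hat P(z)=O(\sqrt N)$ and $|F|\le\Delta h$. By (15) and (16), the terms of (13) with $|y(z)|\le1/\lambda$ and a given $A$ sum to at most

$$T\lambda^{|A|-|F(A)|}\,O(\log\lambda)^h.$$

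If $|y(z)|>1/\lambda$, define $A=\emptyset$. By (12) and (15), these terms sum to at most $T\cdot O(\sigma^2\lambda^3)^h$, which is at most $T$ for large $M$. Summing over the at most $2^h$ sets of value at most $j$ proves the upper bound.

### B.3 The lower bound in Lemma 5

Restrict (13) to $|y(z)|\le\sigma/4$. By (14), these columns have $\sum\hat P(z)=\Omega(\sigma\sqrt N)$, and by (12) they have $g(z)^h\ge2^{-h}$. Fix one of them.

We use only columns $x$ with $0\le a_1-a_0\le\sigma N/4$. These have $|y(x)|\le\sigma$, so $g(x)\ge1/2$. If also $a_0\ge\sigma N$, then $w_{s_0}(a_0)w_{s_1}(a_1)=\Omega(1/a_0)$. We distinguish two kinds of such columns.

- The first kind has $\sigma N\le a_0<N/8$. Its total weight is $\Omega(\sigma N\lambda)$.
- The second kind has $N/8\le a_0\le N/4$. Its total weight is $\Omega(\sigma N)$.

Fix a column $x'$ with $|y(x')|\le\sigma$, and draw $x$ uniformly from the columns of the second kind with given $(a_0,a_1)$. For large $M$, each entry of $x$ takes each value with probability at least $1/5$. Each count in the joint table of $x$ and $x'$ therefore has mean at least $N/15$. It is a sum of two independent hypergeometric variables, so its variance is at most $N$. With probability $1-O(1/N)$, all four counts exceed $N/30$, and then $\Phi(x,x')=\Omega(N^2)$.

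Give the vertices of a maximum independent set arbitrary columns of the first kind. Then give the other vertices columns of the second kind, one at a time. Each has at most $\Delta$ neighbors that are already assigned. For large $N_0$, at least half of its weight therefore lies on columns that make all the corresponding edge factors $\Omega(N^2)$. Every edge is covered by one of these steps. Hence

$$e^R\ge\sigma T\lambda^{\alpha(H)}e^{-O(h)}.$$

Since $\sigma=e^{-\lambda}\ge e^{-h}$, Lemma 5 follows. ∎

## Appendix C: Hardness proof for small samples

### C.1 Two observations

We amplify the gap by replicating vertices, a standard device (see, e.g., Dyer et al., 2002). Replace each vertex of $H$ by $k$ binary roots. For each edge, attach $M$ two-parent leaves to each of the $k^2$ corresponding pairs of roots. Let $l$ be the number of leaves.

At $N=2$, the constant columns of a root have total maximized likelihood $2$, and the other columns have total $1/2$. A leaf contributes $f(2)=5/2$ if both its parent columns are constant, and $f(1)^2=4$ otherwise. Hence

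$$\Sigma:=2^{kh}4^{-l}e^R=\sum_S4^{|S|}(5/8)^{M\,\xi(S)},$$

where $S$ is the set of roots with constant columns and $\xi(S)$ counts the joined pairs inside $S$.

Group the sets $S$ by the set $A$ of vertices that have a root in $S$. An independent set $A$ contributes exactly $(5^k-1)^{|A|}$, so $\Sigma\ge5^{k\alpha(H)}$. Take $M=4k$. Since $(8/5)^4>5$, every $A$ contributes at most $5^{k(|A|-|F(A)|)}\le5^{k\alpha(H)}$. Thus

$$0\le\log\Sigma-k\,\alpha(H)\log5\le h\log2.$$

A constant $k>1/\eta$ gives a gap linear in $h$, and hence in $n$.

For exact computation, take $k=h$ and $M=4h^2$. The sets $A$ that are not independent contribute at most $5^{h^2}(5/8)^{4h^2}<1$ in total. The digits of $\lfloor\Sigma\rfloor$ in base $5^h-1$ are then the numbers of independent sets of each size. This step needs no degree bound, and counting independent sets is #P-hard (Valiant, 1979).

### C.2 A fixed sample size $N\ge3$

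We use the following known result.

**Gap homomorphism theorem.** For every fixed loopless non-bipartite graph $\Gamma$ there is an $\eta'>0$ such that it is NP-hard to distinguish multigraphs that have a homomorphism to $\Gamma$ from those for which every map to $\Gamma$ sends at least an $\eta'$ fraction of the edges to non-edges.

This is Theorem 3.6 with Lemma 2.11 of Jonsson et al. (2009), in the arXiv numbering. Its algebraic hypothesis holds for the core of every such $\Gamma$ by Bulatov (2005); see also Barto et al. (2009).

Let $\Phi_*$ be the maximum of $\Phi$. Define $\Gamma$ on $\{0,1\}^N$ by joining $x$ and $x'$ when $\Phi(x,x')=\Phi_*$.

The graph $\Gamma$ has no loops. To see this, note that appending a symbol to a nonempty sequence never increases its maximized likelihood, and strictly decreases it if the result is not constant. So $f(s)<2f(s-1)=f(1)f(s-1)$ for $s\ge2$. Since $N\ge3$, some value occurs at least twice in $x$. Flipping one such entry gives a column $x'$ with $\Phi(x,x')>\Phi(x,x)$.

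The graph $\Gamma$ also contains a triangle. If $x$ and $x'$ are adjacent, then any two of $x$, $x'$ and $x\oplus x'$ induce the same partition of the data rows, so all three pairs are adjacent. The theorem therefore applies to $\Gamma$.

Take an instance with $h$ vertices and edge multiset $F$. We may assume that it has no loops or isolated vertices, so $h\le2|F|$. Make each vertex a binary root, and attach $M$ two-parent leaves for each edge. Then

$$e^R=\sum_{(x_v)}\ \prod_v\hat P(x_v)\prod_{uv\in F}\Phi(x_u,x_v)^M,\qquad2^{-N}\le\hat P(x_v)\le1.$$

Let $e^{-\beta}\Phi_*$, with $\beta>0$, be the second largest value of $\Phi$. If a homomorphism exists, then

$$R\ge M|F|\log\Phi_*-Nh\log2.$$

In the other case,

$$R\le M|F|\log\Phi_*+Nh\log2-\beta\eta'M|F|.$$

For a large constant $M$, depending on $N$, these bounds differ by at least a positive constant times $n=h+M|F|$. This completes the proof of Theorem 2. ∎
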